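\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dimf}{\dim^{f}_{\mathrm{FS}}}
\newcommand{\dimH}{\dim_{\mathrm{H}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Img}{\mathrm{Im}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bSigma}{\mathbf{\Sigma}}

\title{On Sets of Normal Numbers for Separator Enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
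A separator enumerator $f$ uses the finite words over a $k$-letter alphabet as names for a countable dense subset of $[0,1)$. Following Mayordomo, a real is $f$-normal if its finite-state dimension relative to $f$ equals $1$. Pulari showed that the best approximations to a point do not determine whether it is $f$-normal, while finite-state coherent enumerators all yield the classical normal numbers.

We ask which sets of reals occur as the set of $f$-normal numbers. We prove that one enumerator can make every point of a set normal if and only if the set is an increasing union of power-porous sets, and that every $F_{\sigma\delta}$ set of this kind occurs exactly. For an effectively $\Pi^0_3$ set of non-Liouville irrationals, the enumerator can be computed in polynomial time. In particular, there is a polynomial-time enumerator whose normal numbers are precisely the Martin-L\"of random reals. For enumerators whose best approximations from below are the base-$k$ truncations at every point, we give a complete answer: the sets that occur are the $F_{\sigma\delta}$ sets that contain no number very well approximable by $k$-adic rationals and whose complement is a countable union of sets of Hausdorff dimension less than $1$.
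\end{abstract}

\section{Introduction}

Dai, Lathrop, Lutz, and Mayordomo~\cite{Dai2004} defined finite-state dimension to measure the density of information that finite automata see in an infinite sequence. It can be expressed through decompression by finite-state transducers~\cite{Doty2006}, and the sequences of dimension $1$ are exactly the normal ones~\cite{Bourke2005}.

Mayordomo~\cite{Mayordomo2025} relativized this notion by replacing base-$k$ numerals with a \emph{separator enumerator}, a map $f:\Sigma^*\to[0,1)$ with dense image. She obtained a dimension $\dimf(x)$ and called $x$ \emph{$f$-normal} when $\dimf(x)=1$. Her point-to-set principle, modeled on that of Lutz and Lutz~\cite{Lutz2018}, says how small a choice of $f$ can make the dimension of a set. She also remarked that reordering the base-$k$ rationals can produce normality to other bases, and proposed classifying the enumerations of a dense set. Calvert et al.~\cite{Calvert2025} studied the reals that remain incompressible under all computable, or all upper semicomputable, representations.

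The work closest to ours is that of Pulari~\cite{Pulari2026}, who compared $f$-normality with the sequence $a_n^f(x)$ of best approximations to $x$ from below. He built two computable enumerators that have the same such sequence at one point and give that point dimensions $0$ and $1$. He also proved that a \emph{finite-state coherent} enumerator, which permutes each level of the base-$k$ grid by an invertible Mealy machine, has the classical normal numbers. Thus normality can be switched at one point, while the whole set $\cN_f$ of $f$-normal numbers is rigid within a restricted class. This suggests the following question.

\medskip
\noindent\emph{Which sets of reals are of the form $\cN_f$, and which remain possible when the best approximations are required to be the standard ones at every point?}
\medskip

For arbitrary enumerators the obstruction is geometric. Call a set \emph{power-porous} if near each of its points, at arbitrarily small scales $\rho$, it misses an interval of length $\rho^{O(1)}$. Theorem~\ref{thm:main} shows that a set is contained in some $\cN_f$ if and only if it is an increasing union of power-porous sets, and that every $F_{\sigma\delta}$ set of this kind equals some $\cN_f$. The word ``increasing'' matters: the union of two sets $\cN_f$ need not be contained in a third. For effectively $\Pi^0_3$ sets of non-Liouville irrationals we obtain a polynomial-time enumerator (Theorem~\ref{thm:poly}). Its normal numbers can be exactly the Martin-L\"of random reals, exactly the algebraic irrationals, or all the non-Liouville irrationals. In the last case the non-normal numbers have Hausdorff dimension $0$.

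These constructions may exclude a point by giving it dimension greater than $1$. This cannot happen when $a_n^f(x)=\lfloor k^nx\rfloor/k^n$ for all $n$ and $x$, and for such enumerators Theorem~\ref{thm:standard} determines all the sets $\cN_f$. For example, some permutation of each level of the binary grid has exactly the absolutely normal numbers as its normal numbers. Finally, Ki and Linton~\cite{Ki1994} proved that classical normality is $\bPi^0_3$-complete. We show that $\cN_f$ is always $\bPi^0_4$, and that every $\bPi^0_4$ set of base-$k$ normal numbers is of the form $\cN_f$ (Theorem~\ref{thm:four}).

Power porosity is a version of the $(q)$-porosity studied by Zaj\'\i\v{c}ek~\cite{Zajicek1976}. The idea of enlarging holes by slicing a set according to an exponent goes back to his theorem that $\sigma$-$(q)$-porosity does not depend on $q\in(0,1)$. Incompressible names and transducers with long repetitive outputs both appear in~\cite{Pulari2026}. Here they are combined so as to control all transducers at all points at once.

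Section~\ref{sec:prelim} rewrites $\dimf$ as an approximation exponent. Section~\ref{sec:general} proves the porosity characterization and its polynomial-time version. Section~\ref{sec:standard} treats enumerators with standard approximations, and then the fourth Borel level. Section~\ref{sec:discussion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

Fix $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. Logarithms are to base $k$ unless marked otherwise. Sets of reals are subsets of $[0,1)$ with the relative topology, unless stated otherwise. We write $B(p,r)=(p-r,p+r)\subseteq\R$ and $\gamma_i=1+1/i$, and we use the conventions $1/0=\infty$, $1/\infty=k^{-\infty}=0$, and $\sup\emptyset=0$. The classes $\bSigma^0_3$, $\bPi^0_3$, $\bPi^0_4$ consist of the $G_{\delta\sigma}$, $F_{\sigma\delta}$, $G_{\delta\sigma\delta}$ sets, respectively.

\begin{definition}[Finite-state transducer]
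A \emph{finite-state transducer} (FST) $T$ consists of a finite state set $Q$, a start state, a transition map $Q\times\Sigma\to Q$, and an output map $Q\times\Sigma\to\Sigma^*$. The word $T(\pi)$ is the concatenation of the outputs along the run on $\pi$. Put $K^T(w)=\min\{|\pi|:T(\pi)=w\}$, with $\min\emptyset=\infty$.
\end{definition}

Let $\|T\|$ be the least positive integer bounding the output length of each transition. Then $K^T(w)\ge|w|/\|T\|$. For every real $s$, fewer than $k^{s+1}$ words satisfy $K^T(w)\le s$. Let $\cT_c$ be the set of FSTs whose tables, written out in a fixed explicit binary encoding, take at most $\log_2c$ bits. Thus $|\cT_c|\le2c$, and each $T\in\cT_c$ has at most $c$ states and $\|T\|\le c$. Every FST lies in $\cT_c$ for all large $c$.

\begin{definition}[Separator enumerator and $f$-normality \cite{Mayordomo2025}]
A \emph{separator enumerator} (SE) is a map $f:\Sigma^*\to[0,1)$ with dense image. For $x\in[0,1)$ put
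\[
\dimf(x)=\inf_T\ \liminf_{\delta\to0^+}\frac{\min\{K^T(w):|f(w)-x|<\delta\}}{\log(1/\delta)} .
\]
The set of \emph{$f$-normal} numbers is $\cN_f=\{x:\dimf(x)=1\}$.
\end{definition}

We will work with the reciprocal of the dimension. For $W\subseteq\Sigma^*$ and $g:W\to[0,1)$, let $E_g(x)$ be the supremum of the $t>0$ for which some FST $T$ satisfies
\begin{equation}\label{eq:hit}
|x-g(w)|<k^{-tK^T(w)}\quad\text{for infinitely many }w\in W .
\end{equation}
Along these words $K^T(w)\to\infty$, and so $g(w)\to x$. If $W$ is split into two parts, then $E_g$ is the maximum of the values for the two restrictions of $g$.

\begin{lemma}\label{lem:exponent}
Let $f$ be an SE.
\begin{enumerate}
\item $\dimf(x)=0$ if $x\in\Img(f)$, and $\dimf(x)=1/E_f(x)$ otherwise.
\item For $s>0$, the set $\{x:\dimf(x)<s\}$ is $\bSigma^0_3$ and has Hausdorff dimension at most $s$.
\item $\cN_f$ is $\bPi^0_4$.
\end{enumerate}
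\end{lemma}
\begin{proof}
(1) For $x\in\Img(f)$ use the identity transducer. Let $x\notin\Img(f)$ and fix $T$. If the $\liminf$ for $T$ is less than $1/t$, there are arbitrarily small $\delta$ and words $w$ with $0<|x-f(w)|<\delta<k^{-tK^T(w)}$. Infinitely many words must occur, so \eqref{eq:hit} holds for $f$. Conversely, if \eqref{eq:hit} holds, the choices $\delta=k^{-tK^T(w)}$ show that the $\liminf$ is at most $1/t$.

(2) The set is the union of $\Img(f)$ and the $G_\delta$ sets defined by \eqref{eq:hit}, over all $T$ and all rational $t>1/s$. Each of these has dimension at most $s$, because $\sum_wk^{-stK^T(w)}\le\sum_nk^{n(1-st)}<\infty$.

(3) We have $\cN_f=\bigcap_i\{\dimf<\gamma_i\}\setminus\{\dimf<1\}$.
\end{proof}

We also need approximation exponents that make no reference to words.

\begin{definition}[System]
A \emph{system} is a finite or countable family $\cB=(p_a,r_a)_{a\in I}$ of centers $p_a\in[0,1)$ and radii $r_a\in(0,1)$, in which only finitely many radii exceed any given positive number. It is \emph{summable} if $\sum_ar_a<\infty$. Put
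\[
\Lambda_\cB(t)=\{x:|x-p_a|<r_a^t\text{ for infinitely many }a\},\qquad
e_\cB(x)=\sup\{t>0:x\in\Lambda_\cB(t)\}.
\]
A point $x$ is \emph{$\cB$-Diophantine} if there is $M>0$ with $|x-p_a|\ge r_a^M$ for all $a$.
\end{definition}

A point is $\cB$-Diophantine exactly when it is not a center and its exponent is finite. Replacing $r_a^t$ by $Cr_a^t$, for a constant $C>0$, does not change $e_\cB$. For $J\subseteq I$ and $u>0$ we write $\cB[J,u]=(p_a,r_a^u)_{a\in J}$ and $\cB[J]=\cB[J,1]$, so that $e_{\cB[J,u]}=e_{\cB[J]}/u$.

\section{Porosity characterizes simultaneous normality}\label{sec:general}

We begin with enumerators that are subject to no restriction.

\begin{question}
For which sets $A$ is there an SE $f$ with $A\subseteq\cN_f$? When can one have $A=\cN_f$?
\end{question}

\begin{definition}[Power porosity]
A set $A$ is \emph{power-porous at $x$} if there is $M\ge1$ such that, for arbitrarily small $\rho>0$, the set $B(x,\rho)\cap(0,1)$ contains an open interval of length $\rho^M$ disjoint from $A$. It is \emph{power-porous} if this holds at every $x\in A$. A set is \emph{admissible} if it is the union of an increasing sequence of power-porous sets.
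\end{definition}

Power-porous sets are nowhere dense, and subsets of admissible sets are admissible.

\subsection{Preliminary lemmas}

We first express admissibility in terms of systems.

\begin{lemma}\label{lem:porous}
A set $A$ is admissible if and only if there is a system $\cB$ with a dense set of centers such that every $x\in A$ is $\cB$-Diophantine and has $e_\cB(x)>0$.
\end{lemma}
\begin{proof}
Given such a system, the sets $A_m=\{x\in A:|x-p_a|\ge r_a^m\text{ for all }a\}$, $m\ge1$, increase to $A$. Let $x\in A_m$ and $0<t<\min(1,e_\cB(x))$. For infinitely many $a$, the interval $B(p_a,r_a^m)$, which misses $A_m$, lies in $B(x,\rho)$ with $\rho=2r_a^t$. When $r_a$ is small, its intersection with $(0,1)$ has length at least $r_a^m\ge\rho^{2m/t}$. Hence $A_m$ is power-porous.

Conversely, let power-porous sets $A_m$ increase to $A$, and let $F_m$ be the closure of $A_m$. By Baire's theorem, $S=[0,1)\setminus\bigcup_mF_m$ is dense. For $n\ge1$ choose a finite $S_n\subseteq S$ meeting every closed interval of length $2^{-n}$ in $[0,1)$. Choose also a dense sequence $(s_n)$ in $S$. Let $\cB$ consist of the pairs $(s_n,\min\{2^{-n},\dist(s_n,F_n)\})$, together with the pairs $(p,2^{-n})$ such that $p\in S_n$ and
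\[
2^{-n}\le\dist(p,F_m)\le2^{1-n}\quad\text{for some }m\le n .
\]

Fix $x\in A_{m_0}$. It is not a center. For $n\ge m_0$ we have $|x-s_n|\ge\dist(s_n,F_n)$. Consider a pair $(p,2^{-n})$ admitted because of $m$. If $x\in F_m$, then $|x-p|\ge2^{-n}$. Otherwise $m<m_0$, and $|x-p|\ge\dist(x,F_m)-2^{1-n}\ge2^{-n}$ for large $n$. Thus $e_\cB(x)\le1$, and $x$ is $\cB$-Diophantine.

For the lower bound, take an open interval of length $\rho^M$ in $B(x,\rho)\cap(0,1)$ that misses $A_{m_0}$, and hence $F_{m_0}$. Say it lies to the right of $x$, the other case being symmetric. Slide it to the left until it is $(y,y+\rho^M)$ with $y\in F_{m_0}$. Let $n$ be least with $2^{2-n}\le\rho^M$, and pick $p\in S_n\cap[y+2^{-n},y+2^{1-n}]$. Then $\dist(p,F_{m_0})=p-y$, so $(p,2^{-n})$ belongs to $\cB$ once $\rho$ is so small that $n\ge m_0$. Since $|x-p|<\rho<(8\cdot2^{-n})^{1/M}$, we get $e_\cB(x)\ge1/M$.
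\end{proof}

The next lemma thins a system so that its exponent is bounded everywhere, while keeping good approximations to the points whose exponent was just below the bound.

\begin{lemma}\label{lem:select}
Let $\cB$ be an infinite system, $F$ a closed set, and $0<t<u$. There are index sets $J^1,J^2,\dots$ such that:
\begin{enumerate}
\item[(i)] each $\cB[J^n,u]$ is summable, and $e_{\cB[J^n]}\le u$ everywhere;
\item[(ii)] each $e_{\cB[J^n]}$ vanishes outside $F$;
\item[(iii)] if $x\in F$ and $t<e_\cB(x)<u$, then $e_{\cB[J^n]}(x)\ge t$ for some $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index $\cB$ by the positive integers so that the radii are nonincreasing. Go through the indices $a\ge n$ with $\dist(p_a,F)<r_a^t$ in order. Put $a$ into $J^n$ unless $|p_a-p_b|<r_b^u/2$ for some $b$ already in $J^n$.

The intervals $B(p_a,r_a^u/4)$, $a\in J^n$, are pairwise disjoint. Their total length is therefore finite, and each point lies in at most one of them. This gives (i). The selected centers accumulate only on $F$, which gives (ii).

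For (iii), choose $n$ with $|x-p_b|\ge r_b^u$ for all $b\ge n$. Infinitely many $a\ge n$ satisfy $|x-p_a|<r_a^t$. For each of them there is $b\le a$ in $J^n$, possibly $a$ itself, with $|p_a-p_b|<r_b^u/2\le|x-p_b|/2$. Hence
\[
0<|x-p_b|\le2|x-p_a|<2r_a^t\le2r_b^t .
\]
As $r_a\to0$, infinitely many different $b$ occur.
\end{proof}

\subsection{Construction of the separator enumerator}\label{subsec:construction}

Fix a system $\cB$ and a sequence of systems $\cP_l=\cB[J_l,u_l]$, $l\ge1$. Put
\[
e(x)=\sup_le_{\cP_l}(x).
\]
We will name the centers of $\cP_l$ by words suited to one transducer $R_l$. The difficulty is that a single transducer can output names from infinitely many of the $\cP_l$.

Choose powers of two $2\le L_1<L_2<\cdots$ with $L_lu_l\ge l$. Let $R_l$ be the one-state FST that repeats each input symbol $L_l$ times. Call $\pi\in\Sigma^c$ \emph{$l$-hard} if it begins with $01$ and
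\[
K^T(R_l(\pi))\ge c-c^{2/3}\quad\text{for all }T\in\cT_c .
\]
For such $\pi$, the initial run of zeros of $R_l(\pi)$ determines $l$.

\begin{definition}[Naming]
A \emph{naming} of $(\cP_l)$ is a map $g$ on a set of words $W=\bigcup_lW_l$ with the following properties.
\begin{enumerate}
\item[(N1)] Each $w\in W_l$ is $R_l(\pi)$ for an $l$-hard $\pi$, and $g(w)=p_a$ for some $a\in J_l$ with $|\pi|\ge u_l\log(1/r_a)$.
\item[(N2)] For each $l$ there is a constant $C_l$ such that, for all but finitely many $a\in J_l$, some $w\in\bigcup_{l'\ge l}W_{l'}$ has $g(w)=p_a$ and $|w|/L_l\le u_l\log(1/r_a)+C_l$.
\end{enumerate}
\end{definition}

For a naming, the interaction between different systems either has no effect at a point or makes its exponent infinite.

\begin{lemma}\label{lem:dichotomy}
Let $g$ be a naming. If $x\notin g(W)$, then $E_g(x)\in\{e(x),\infty\}$. If $x$ is $\cB$-Diophantine, then $E_g(x)=e(x)$.
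\end{lemma}
\begin{proof}
Since $L_l$ divides $L_{l'}$ for $l'\ge l$,
\begin{equation}\label{eq:later}
K^{R_l}(w)=|w|/L_l\qquad(w\in W_{l'},\ l'\ge l).
\end{equation}
Let $x\notin g(W)$. If $0<t<e_{\cP_l}(x)$, then by (N2) and \eqref{eq:later}, infinitely many $a\in J_l$ have a name $w$ with
\[
0<|x-g(w)|<r_a^{u_lt}\le k^{tC_l}\,k^{-tK^{R_l}(w)} .
\]
Infinitely many different words occur, so $E_g(x)\ge t$. Hence $E_g(x)\ge e(x)$. Now put
\[
\tau_l=\sup_{w\in W_l}\frac{\log(1/|x-g(w)|)}{|w|}.
\]

Suppose first that $\limsup_l\tau_l>t>0$. Then infinitely many sets $W_{l'}$ contain a word $w$ with $|x-g(w)|<k^{-t|w|}$. By \eqref{eq:later}, the transducer $R_l$ shows that $E_g(x)\ge tL_l$. This holds for every $l$, so $E_g(x)=\infty$.

Suppose instead that $\tau_l\to0$, and let $T$ and $t$ satisfy \eqref{eq:hit}. If one of the words in \eqref{eq:hit} lies in $W_l$, then $\tau_l>t/\|T\|$. So these words lie in finitely many of the $W_l$, and a single $W_l$ contains infinitely many of them. Let $0<t'<t$. By (N1), the sufficiently long ones satisfy
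\[
tK^T(w)\ge t'|\pi|\ge t'u_l\log(1/r_a),
\]
where $w=R_l(\pi)$ and $g(w)=p_a$. Hence $|x-p_a|<r_a^{u_lt'}$. Since $g(w)\to x$ and $g(w)\ne x$, infinitely many $a$ occur. Thus $e(x)\ge t$, and $E_g(x)=e(x)$.

Finally, suppose $|x-p_a|\ge r_a^M$ for all $a$. By (N1), each $w\in W_l$ has $g(w)=p_a$ with $|w|\ge l\log(1/r_a)$. Hence $\tau_l\le M/l$, and the second case applies.
\end{proof}

Summability guarantees that there are enough hard words.

\begin{lemma}\label{lem:naming}
If every $\cP_l$ is summable, there is a naming whose image is the set of all centers of the systems $\cP_l$ and which is injective on each $W\cap\Sigma^n$.
\end{lemma}
\begin{proof}
The number of $l$-hard words of length $c$ is at least $k^{c-2}-2c\,k^{c-c^{2/3}+1}$. This is at least $k^{c-3}$ for $c\ge c_0$, where $c_0$ depends only on $k$. Choose an integer $b_l\ge c_0$ with $k^{b_l-3}\ge\sum_{a\in J_l}r_a^{u_l}$, and put
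\[
c(l,a)=\lceil u_l\log(1/r_a)\rceil+b_l .
\]
If $c(l,a)=c$, then $r_a^{u_l}\ge k^{b_l-c}$. For given $l$ and $c$ there are therefore at most $k^{c-3}$ such $a\in J_l$. Assign to them distinct $l$-hard words $\pi_{l,a}$ of length $c$, and give $R_l(\pi_{l,a})$ the value $p_a$. The words $R_l(\pi_{l,a})$ are all distinct. Among the finitely many that share a given length and a given value, keep just one, with $l$ as large as possible. Let $W_l$ consist of the kept words with first index $l$. Then (N1) holds. For (N2), use the kept word with the length and value of $R_l(\pi_{l,a})$.
\end{proof}

\begin{proposition}\label{prop:realize}
Suppose the centers of $\cB$ are dense and every $\cP_l$ is summable. Then there is an SE $f$ such that $\dimf(x)\in\{0,1/e(x)\}$ for every $x$, and $\dimf(x)=1/e(x)$ for every $\cB$-Diophantine $x$.
\end{proposition}
\begin{proof}
Add all one-element subsystems of $\cB$ to the list $(\cP_l)$. This does not change $e$. The naming $g$ from Lemma~\ref{lem:naming} now has dense image. Extend it to $f$ by sending all other words to one fixed center. Then $E_f(x)=E_g(x)$ for $x\notin\Img(f)$, and Lemmas~\ref{lem:exponent} and~\ref{lem:dichotomy} apply.
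\end{proof}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
For every SE $f$, the set $\cN_f$ is admissible. Conversely, if $A$ is admissible and $X\supseteq A$ is $\bPi^0_3$, there is an SE $f$ with $A\subseteq\cN_f\subseteq X$. In particular:
\begin{enumerate}
\item a set is contained in some $\cN_f$ if and only if it is admissible;
\item a $\bPi^0_3$ set equals some $\cN_f$ if and only if it is admissible.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part 1: $\cN_f$ is admissible.}
Let $\cB=(f(w),k^{-|w|-1})_{w\in\Sigma^*}$ and $x\in\cN_f$. By Lemma~\ref{lem:exponent}, $x$ is not a center and $E_f(x)=1$. The identity transducer gives $e_\cB(x)\le E_f(x)$, so $x$ is $\cB$-Diophantine. Some $T$ satisfies \eqref{eq:hit} for $f$ with $t=1/2$, and $K^T(w)\ge|w|/\|T\|$ gives $e_\cB(x)\ge1/(2\|T\|)>0$. Now apply Lemma~\ref{lem:porous}.

\smallskip\noindent
\textbf{Part 2: the converse.}
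Take a system $\cB$ for $A$ from Lemma~\ref{lem:porous}. Write $X=\bigcap_iX_i$, where $X_1\supseteq X_2\supseteq\cdots$ and $X_i=\bigcup_jF_{ij}$ with $F_{ij}$ closed. For all $i,j\ge1$ and all rational $t>0$, apply Lemma~\ref{lem:select} with $F=F_{ij}$ and $u=\gamma_it$. Let $(\cP_l)$ list the resulting systems
\[
\cP_{i,j,t,n}=\cB[J^n,\gamma_iu].
\]
By (i) and (ii) they are summable, and the exponent of $\cP_{i,j,t,n}$ is at most $1/\gamma_i$ everywhere and vanishes outside $X_i$. Hence $e\le1$ everywhere, and $e\le1/\gamma_i<1$ outside $X_i$.

Let $x\in A$ and $i\ge1$. Choose $j$ with $x\in F_{ij}$ and a rational $t$ with $t<e_\cB(x)<\gamma_it$. By (iii), some $\cP_{i,j,t,n}$ has exponent at least $t/(\gamma_iu)=\gamma_i^{-2}$ at $x$. Letting $i\to\infty$ gives $e(x)=1$.

For the enumerator of Proposition~\ref{prop:realize}, every point of $A$ thus has dimension $1$. Every point outside $X$ has dimension $0$ or dimension greater than $1$. Statements (1) and (2) follow by taking $X=[0,1)$ and $X=A$.
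\end{proof}

Admissibility is strictly stronger than being meager. The next lemma supplies examples.

\begin{lemma}\label{lem:fat}
Let $\cB$ be a nonempty system with $\sum_a2r_a<1$ and $\sum_ar_a^t<\infty$ for every $t>0$. Let $Y$ be the support of Lebesgue measure restricted to $[0,1)\setminus\bigcup_aB(p_a,r_a)$, and let $P$ be the set of points of $Y$ at which $Y$ is power-porous. Then $Y\setminus P$ is dense in the nonempty set $Y$. If $A\subseteq Y$ is comeager in $Y$ and $A\setminus P$ is dense in $Y$, then $A$ is not admissible.
\end{lemma}
\begin{proof}
Put $C=\sum_ar_a^{1/2}$. An interval of length $\ell$ in $(0,1)\setminus Y$ is covered by the $B(p_a,r_a)$ up to a null set. Those with $r_a<(\ell/(3C))^2$ have total length at most $2\ell/3$, so it meets one with $r_a\ge(\ell/(3C))^2$. For $x\in P$ we thus find arbitrarily small $\rho$ and indices $a$ with
\[
|x-p_a|<r_a+\rho,\qquad\rho\le(3C)^{1/M}r_a^{1/(2M)} .
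\]
If one index serves for arbitrarily small $\rho$, then $x$ is an endpoint of $B(p_a,r_a)$. Otherwise $e_\cB(x)>0$. Each $\Lambda_\cB(t)$ is null by the Borel--Cantelli lemma. Hence $P$ is null, and $Y\setminus P$ is dense in $Y$.

Suppose power-porous sets $A_m$ increase to $A$. By Baire's theorem there is an open interval $O$ meeting $Y$ such that $A_m$ is dense in $Y\cap O$ for all large $m$. Pick $x\in(A\setminus P)\cap O$ and such an $m$ with $x\in A_m$. An open subinterval of $O$ that misses $A_m$ also misses $Y$. So $x\in P$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:limits}
\leavevmode
\begin{enumerate}
\item There are SEs $f_0,f_1$, with $\cN_{f_1}$ countable, such that no $\cN_f$ contains $\cN_{f_0}\cup\cN_{f_1}$.
\item Let $h$ be a nondecreasing gauge function with $h(r)/r^t\to\infty$ as $r\to0$ for every $t>0$. For every SE $f$, the complement of $\cN_f$ has infinite Hausdorff $h$-measure.
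\end{enumerate}
\end{corollary}
\begin{proof}
(1) In Lemma~\ref{lem:fat} take dense centers and $r_a=2^{-a-2}$ for $a\ge1$, so that $Y$ is nowhere dense. For each $n$, consider the $x\in Y$ with $\dist(x,H)<|H|<1/n$ for some open interval $H\subseteq(0,1)\setminus Y$. They form an open subset of $Y$. It is dense, since it contains every point of $Y$ that is an endpoint of a gap. The intersection of these sets lies in $P$, so $P$ is comeager in $Y$. Let $Z$ be a countable dense subset of $Y\setminus P$. Both $P$ and $Z$ are admissible, so Theorem~\ref{thm:main} gives $f_0,f_1$ with $P\subseteq\cN_{f_0}$ and $Z=\cN_{f_1}$. By Lemma~\ref{lem:fat}, $P\cup Z$ is not admissible.

(2) If the measure is finite, the complement has arbitrarily fine covers whose diameters $d_a$, $a\ge1$, have uniformly bounded sums $\sum_ah(d_a)$. A fine enough cover has $\sum_ad_a<1/4$ and $\sum_ad_a^t<\infty$ for every $t>0$. Enlarge its members to open intervals of radii $d_a+2^{-a-2}$. The resulting set $Y$ lies in $\cN_f$ and is not admissible, contrary to Theorem~\ref{thm:main}.
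\end{proof}

For the set of Liouville numbers, the conclusion of (2) is due to Olsen and Renfro~\cite{Olsen2006}.

\subsection{Polynomial-time enumerators}

A set $A$ is \emph{effectively $\Pi^0_3$} if $A=\bigcap_i\bigcup_jF_{ij}$, where $F_{ij}$ is the complement of a union of open intervals with rational endpoints that one algorithm enumerates on input $(i,j)$. For such sets we use the rationals as the system $\cB$, and replace Lemmas~\ref{lem:select} and~\ref{lem:naming} by rules that can be checked on a single word.

\begin{theorem}\label{thm:poly}
Let $A\subseteq[0,1)$ be effectively $\Pi^0_3$ and contain no rational and no Liouville number. Then $A=\cN_f$ for a rational-valued SE $f$ whose exact values are computable in polynomial time.
\end{theorem}
\begin{proof}
By taking finite intersections and shifting $i$, we may assume that the sets $X_i=\bigcup_jF_{ij}$ decrease and that $X_1=[0,1)$. Let $\cB$ consist of the pairs $(p/q,1/q)$ for reduced fractions $p/q\in(0,1)$. For irrational $x$, the number $e_\cB(x)\ge2$ is its irrationality exponent. Every non-Liouville irrational is $\cB$-Diophantine.

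\smallskip\noindent
\textbf{Step 1 (selecting fractions).}
List all tuples $(i,j,t,n)$ with $i,j,n\ge1$, $t$ rational, and $u:=\gamma_it>2$, so that the $l$th tuple can be written in unary in time polynomial in $l$. For this tuple put $u_l=\gamma_iu$ and $L_l=2^l$. Let $J_l$ consist of the reduced $p/q\in(0,1)$ with $q\ge n$ such that:
\begin{enumerate}
\item[(a)] $|p/q-p'/q'|\ge(q')^{-u}/2$ for every other reduced $p'/q'\in(0,1)$ with $n\le q'\le q$;
\item[(b)] no interval enumerated on input $(i,j)$ within $\lfloor\log q\rfloor$ steps contains $B(p/q,1/q)$.
\end{enumerate}
By (a), the intervals $B(p/q,q^{-u}/4)$ are disjoint, so (i) of Lemma~\ref{lem:select} holds. By (b), the selected fractions accumulate only on $F_{ij}$, so (ii) holds.

We check (iii) for irrational $x\in F_{ij}$ with $t<e_\cB(x)<u$. Choose $n$ with $|x-p'/q'|\ge(q')^{-u}$ for all reduced fractions with $q'\ge n$. Infinitely many reduced $p/q$ with $q\ge n$ satisfy $|x-p/q|<\min(q^{-t},q^{-2}/2)$. This is clear if $e_\cB(x)>2$, and otherwise $t<2$ and it follows from Hurwitz's theorem. Such a fraction satisfies (b), because $x\in B(p/q,1/q)$. For $p'/q'$ as in (a), the distance $\Delta=|p/q-p'/q'|$ is at least $q^{-2}>2|x-p/q|$. Hence $(q')^{-u}\le|x-p'/q'|\le3\Delta/2$, and (a) holds too.

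Put $\cP_l=\cB[J_l,u_l]$. The computation in Part 2 of the proof of Theorem~\ref{thm:main} gives $e=1$ on $A$ and $e<1$ outside $A$. With $i=1$ it also gives $e\ge1/4$ at every non-Liouville irrational.

\smallskip\noindent
\textbf{Step 2 (naming them).}
Consider words $\pi=01sv$ with $|v|=2m$ and $|\pi|=c=\lceil u_lm\rceil+2$ for some $m\ge1$. The length $c$ determines $m$, and $|s|\ge(u_l-2)m>0$. Subtract the first $2m$ symbols of $sss\cdots$ from $v$, digit by digit modulo $k$, and read the result as two $m$-digit numerals $p$ and $q$. If $p/q$ is a reduced fraction in $J_l$ and $\pi$ is $l$-hard, put $R_l(\pi)$ into $W_l$ and set $g(R_l(\pi))=p/q$. Since $q<k^m$, (N1) holds.

For (N2), fix $l$, take $p/q\in J_l$, and let $m=\lfloor\log q\rfloor+1$, so that $c\le u_l\log q+u_l+3$. Choose $s$ uniformly at random, and let $v$ be the word that decodes to $(p,q)$. We show that $\pi$ is $l$-hard for some $s$ when $q$ is large.

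Cut $sv$ into consecutive blocks $z_0=s,z_1,\dots,z_d$ of length $|s|$, the last possibly shorter. Then $d\le1+2/(u_l-2)$, and each block is uniformly distributed among the words of its length. Call a block $z$ \emph{cheap} if some $T\in\cT_c$, started in some state on an input of length at most $|z|-\sqrt c$, gives an output in which $R_l(z)$ occurs beginning within the first $\|T\|$ positions. A cheap block of given length is determined by the transducer, the state, the position, and the input. So the probability that some block is cheap is at most $(d+1)\,2c^3k^{1-\sqrt c}$, which is less than $1$ for large $q$.

Fix $s$ for which no block is cheap, and suppose $T(y)=R_l(\pi)$ with $T\in\cT_c$. For each block $z$, take the segment of $y$ from the step that writes the first symbol of the corresponding copy of $R_l(z)$ to the step that writes its last symbol. This segment is longer than $|z|-\sqrt c$, and consecutive segments overlap in at most one symbol. Thus for large $q$,
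\[
|y|\ge c-2-(d+1)\sqrt c-d\ge c-c^{2/3}.
\]
So $\pi$ is $l$-hard, and $g$ is a naming.

Let $f=g$ on $W$ and $f=0$ elsewhere. Then $E_f=E_g$ outside $\Img(f)$. By Lemma~\ref{lem:dichotomy}, $E_f>0$ at every non-Liouville irrational, so $\Img(f)$ is dense. Lemmas~\ref{lem:exponent} and~\ref{lem:dichotomy} now give $\cN_f=A$.

\smallskip\noindent
\textbf{Step 3 (running time).}
On input $w$, the initial run of zeros gives the only possible $l$, and $l\le\log_2|w|$. In polynomial time we find the $l$th tuple and $\pi,m,p,q$, or see that $w$ has the wrong form. Condition (b) needs a simulation of at most $|w|$ steps. Since $u>2$, a fraction violating (a) lies within $1/(2q'^2)$ of $p/q$. By Legendre's theorem it is a convergent of one of the two continued fraction expansions of $p/q$. There are $O(|w|)$ of these. Each comparison takes polynomial time, because the numerator and denominator of $u$ are polynomially bounded in $l$. Finally, $|\cT_c|\le2c$, and each $K^T(w)$ is the length of a shortest path in the graph whose vertices record a state of $T$ and the number of symbols of $w$ written so far. So hardness is also decidable in polynomial time.
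\end{proof}

\begin{corollary}\label{cor:poly}
Each of the following subsets of $[0,1)$ equals $\cN_f$ for a rational-valued polynomial-time SE $f$: the non-Liouville irrationals, the algebraic irrationals, and the Martin-L\"of random reals.
\end{corollary}
\begin{proof}
Let $U_m=\bigcup_{q\ge2}\bigcup_{0\le p\le q}B(p/q,q^{-m})$ for $m\ge4$. The first set is the complement of $\bigcap_mU_m$. The second can be listed as a uniformly computable sequence of points. The third is the complement of the intersection of a universal Martin-L\"of test. So each is an effective union of effectively closed sets. The second lies in the first by Liouville's theorem. So does the third (see~\cite{Staiger2002}), because $U_m$ has measure $O(2^{-m})$.
\end{proof}

\section{Standard Approximations and a Complete Characterization of the Sets of $f$-Normal Numbers}\label{sec:standard}

We now fix the best approximations at all points and ask how much freedom is left. Write $D_n=\{j/k^n:0\le j<k^n\}$.

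\begin{definition}[Standard approximations]
The \emph{best approximations from below}~\cite{Mayordomo2025} are $a_n^f(x)=\max\{f(w):|w|\le n,\ f(w)\le x\}$. An SE $f$ has \emph{standard approximations} if $a_n^f(x)=\lfloor k^nx\rfloor/k^n$ for all $n\ge0$ and all $x\in[0,1)$.
\end{definition}

Taking $x$ in $f(\Sigma^{\le n})$ and in $D_n$ shows that this is equivalent to $f(\Sigma^{\le n})=D_n$ for all $n$. It holds whenever $f$ maps each $\Sigma^n$ bijectively onto $D_n$, as the finite-state coherent enumerators of~\cite{Pulari2026} do.

Let $\cG$ be the system of pairs $(p,k^{-n})$ with $n\ge1$ and $p\in D_n$. Then $e_\cG\ge1$ everywhere. The set
\[
V_k=\{x:e_\cG(x)>1\}
\]
consists of the numbers that are \emph{very well approximable by $k$-adic rationals}. It contains every $D_n$, so every point outside $V_k$ is $\cG$-Diophantine. For $x\in V_k$ there are $\varepsilon>0$ and infinitely many $n$ such that the $n$th base-$k$ digit of $x$ is followed by at least $\varepsilon n$ equal digits. Hence no point of $V_k$ is normal to base $k$.

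\subsection{Enumerators with standard approximations}

To lower the dimension on a given $G_\delta$ set and nowhere else, we select grid points by their distance from the boundaries of open sets, as in a Whitney decomposition.

\begin{lemma}\label{lem:whitney}
Let $G$ be a $G_\delta$ set.
\begin{enumerate}
\item There is $J$ such that $e_{\cG[J]}\ge1$ on $G$ and $e_{\cG[J]}\le1/2$ outside $G$.
\item If $\dimH G<1$, there is a summable system $\cG[J,s]$ whose exponent is greater than $1$ on $G$ and at most $2/3$ outside $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Choose bounded open sets $U_m\subseteq\R$, $m\ge1$, containing $G$, such that each point outside $G$ lies in only finitely many of them. Put $\rho_n=k^{-n/2}$ and
\[
d_m(y)=\min\{k^{-m},\dist(y,\R\setminus U_m)\}.
\]
Each $d_m$ is $1$-Lipschitz. Let $J$ consist of the pairs $(p,k^{-n})$ of $\cG$ with $2\rho_n\le d_m(p)\le4k\rho_n$ for some $m$.

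Let $x\in G$ and $m\ge1$, and let $n$ be least with $3\rho_n\le d_m(x)$. Then $n\ge2m$ and $d_m(x)<3k\rho_n$. The point $p=\lfloor k^nx\rfloor/k^n$ has $|x-p|<k^{-n}\le\rho_n$, so $(p,k^{-n})\in J$. As $m$ is arbitrary, $e_{\cG[J]}(x)\ge1$.

Let $x\notin G$. If a pair admitted because of $m$ has $|x-p|<\rho_n$, then $\rho_n<d_m(x)\le5k\rho_n$. The first inequality leaves finitely many $m$, and for each of them the second leaves finitely many $n$. Hence $e_{\cG[J]}(x)\le1/2$.

(2) Choose $\sigma\in[1/2,1)$ with $\sigma>\dimH G$, and put $s=(1+\sigma)/2\in[3/4,1)$. For each $m$, the set $G$ is a countable union of pieces at positive distance from $\R\setminus U_m$, each of $\sigma$-dimensional Hausdorff measure zero. Cover these pieces by small open intervals inside $U_m$, and replace $U_m$ by their union. Since $y\mapsto y^\sigma$ is subadditive, we can arrange that the components $H$ of $U_m$ satisfy $\sum_H|H|^\sigma\le k^{-m}$.

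Define $J$ as in (1). On a component $H$, the function $d_m$ is the distance to the nearer endpoint. For given $m$, $H$, and $n$, there are thus $O(k^{n/2})$ points of $D_n\cap H$ admitted because of $m$, and none unless $\rho_n\le|H|$. As $k^{n/2}k^{-ns}=\rho_n^\sigma$, we get
\[
\sum_{(p,k^{-n})\in J}k^{-ns}
\le C\sum_m\sum_H\sum_{n:\,\rho_n\le|H|}\rho_n^\sigma
\le C'\sum_m\sum_H|H|^\sigma<\infty ,
\]
with constants depending only on $k$ and $\sigma$. The exponent of $\cG[J,s]$ is at least $1/s>1$ on $G$, and at most $1/(2s)\le2/3$ elsewhere.
\end{proof}

An enumerator that permutes each level of the grid must also place its compressible words somewhere. We send them towards $0$, so that they affect no other point.

\begin{theorem}\label{thm:standard}
For $A\subseteq[0,1)$ the following are equivalent.
\begin{enumerate}
\item $A=\cN_f$ for an SE $f$ that maps each $\Sigma^n$ bijectively onto $D_n$.
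\item $A=\cN_f$ for an SE $f$ with standard approximations.
\item $A$ is $\bPi^0_3$, $A\cap V_k=\emptyset$, and $[0,1)\setminus A$ is a countable union of sets of Hausdorff dimension less than $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have already noted that (1) implies (2).

\smallskip\noindent
\textbf{Part 1: (2) implies (3).}
Every point of $D_n$ has a name of length at most $n$. The identity transducer therefore gives $E_f\ge e_\cG$ outside $\Img(f)$, and so
\begin{equation}\label{eq:upper}
\dimf(x)\le1/e_\cG(x)\le1\qquad\text{for every }x.
\end{equation}
Thus $A$ misses $V_k$, and its complement is $\bigcup_i\{\dimf<1/\gamma_i\}$. Apply Lemma~\ref{lem:exponent}(2).

\smallskip\noindent
\textbf{Part 2: (3) implies (1).}
Every set lies in a $G_\delta$ set of the same Hausdorff dimension, and the complement of $A$ is $\bSigma^0_3$. By taking intersections, we can write this complement as $\bigcup_lG_l$, where each $G_l$ is $G_\delta$ and $\dimH G_l<1$. Let $\cP_l$ be the system given for $G_l$ by Lemma~\ref{lem:whitney}(2). Then $e\le2/3$ on $A$ and $e>1$ outside $A$.

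Take the naming $g:W\to[0,1)$ of Lemma~\ref{lem:naming}, with $\cB=\cG$. By (N1), a word naming a pair $(p,k^{-m})$ has length at least $m$. So $g$ maps $W\cap\Sigma^n$ injectively into $D_n$. Every word of $W$ is an output of $R_1$, so $|W\cap\Sigma^n|\le k^{n/2}$.

For $n\ge1$, call $w\in\Sigma^n\setminus W$ \emph{compressible} if $K^T(w)<n-n^{2/3}$ for some $T\in\cT_n$. Extend $g$ to a bijection $f:\Sigma^n\to D_n$ that gives the compressible words the smallest unused points. Send the empty word to $0$. A compressible word of length $n$ has
\[
f(w)\le k^{-n/2}+2n\,k^{1-n^{2/3}},
\]
and this bound tends to $0$.

If $x\notin A$, then either $x\in\Img(f)$ or $E_f(x)\ge E_g(x)\ge e(x)>1$. In both cases $\dimf(x)<1$.

Let $x\in A$. Then $x>0$, $e_\cG(x)=1$, and $x$ is $\cG$-Diophantine. Lemma~\ref{lem:dichotomy} gives $E_g(x)\le2/3$. Suppose that $|x-f(w)|<k^{-tK^T(w)}$ for infinitely many $w\notin W$. These values tend to $x>0$, so only finitely many of the words are compressible. All the sufficiently long ones therefore have $K^T(w)\ge|w|-|w|^{2/3}$. Since $f(w)\in D_{|w|}$, it follows that $t\le e_\cG(x)=1$. Thus $E_f(x)\le1$, and with \eqref{eq:upper} we get $\dimf(x)=1$.
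\end{proof}

\begin{corollary}\label{cor:standard}
The sets $\cN_f$ of enumerators with standard approximations are closed under countable intersections and finite unions. They include the set of absolutely normal numbers. The largest of them is $[0,1)\setminus V_k$, which contains every algebraic irrational in $[0,1)$. The set of Martin-L\"of random reals is not among them.
\end{corollary}
\begin{proof}
Condition (3) is preserved by countable intersections and finite unions. The numbers normal to base $b$ are the normal numbers of the usual base-$b$ enumerator~\cite{Mayordomo2025}, so they satisfy (3) with $b$ in place of $k$. The intersection over all $b\ge2$ therefore satisfies (3).

We have $V_k=\bigcup_i\Lambda_\cG(\gamma_i)$. The set $\Lambda_\cG(\gamma_i)$ is $G_\delta$, and its natural covers show that its dimension is at most $1/\gamma_i$. So $[0,1)\setminus V_k$ satisfies (3). By Ridout's theorem~\cite{Ridout1957}, if $x$ is an algebraic irrational and $t>1$, then $|x-j/k^n|<k^{-nt}$ has only finitely many solutions $(j,n)$. Hence $x\notin V_k$.

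Finally, consider the reals whose binary digits vanish at all positions $2^j$. None is Martin-L\"of random. Choosing the other digits independently and uniformly gives a probability measure under which intervals of length $r$ have mass $O(r^s)$ for every $s<1$. Every set of dimension less than $1$ is null for this measure, so countably many such sets cannot cover the nonrandom reals.
\end{proof}

\subsection{Beyond standard approximations: the fourth Borel level}

Theorem~\ref{thm:standard} keeps $\cN_f$ in the Borel class of classical normality. For general enumerators the bound in Lemma~\ref{lem:exponent}(3) is sharp, and it is the only restriction on sets that miss $V_k$.

\begin{theorem}\label{thm:four}
Let $A\subseteq[0,1)\setminus V_k$. Then $A=\cN_f$ for some SE $f$ if and only if $A$ is $\bPi^0_4$. In particular, some $\cN_f$ is $\bPi^0_4$-complete.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:exponent}(3). For sufficiency, write $A=\bigcap_iX_i$, where the $X_i$ decrease and $X_i=\bigcup_jG_{ij}$ with each $G_{ij}$ a $G_\delta$ set. Let $J_{ij}$ be given for $G_{ij}$ by Lemma~\ref{lem:whitney}(1). The systems $\cG[J_{ij},\gamma_i]$ are summable because $\gamma_i>1$. Apply Proposition~\ref{prop:realize} to these systems together with those given by Lemma~\ref{lem:whitney}(2) for the sets $\Lambda_\cG(\gamma_i)$.

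On $V_k$ we have $e>1$, so $\dimf<1$ there. Let $x\notin V_k$. Then $\dimf(x)=1/e(x)$, and the systems of the second kind have exponent at most $2/3$ at $x$. Since $e_\cG(x)=1$, the exponent of $\cG[J_{ij},\gamma_i]$ at $x$ is $1/\gamma_i$ if $x\in G_{ij}$, and at most $1/2$ otherwise. Hence $e(x)=1$ exactly when $x$ lies in infinitely many $X_i$, that is, when $x\in A$.

For the last claim, the Borel set $[0,1)\setminus V_k$ has full measure, so it contains a Cantor set. Take a $\bPi^0_4$-complete subset of that Cantor set.
\end{proof}

\section{Discussion and open questions}\label{sec:discussion}

We have determined the sets that are contained in some $\cN_f$, and the sets that equal $\cN_f$ for an enumerator with standard approximations. For unrestricted enumerators, every $\cN_f$ is admissible and $\bPi^0_4$. We have proved the converse for $\bPi^0_3$ sets and for sets disjoint from $V_k$, but not in general. Is there an admissible $\bPi^0_4$ set that is not of the form $\cN_f$?

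Calvert et al.~\cite{Calvert2025} use a notion of strong $f$-normality that amounts to $\dimf(x)\ge1$. By \eqref{eq:upper} it agrees with $f$-normality under standard approximations, so Theorem~\ref{thm:standard} holds for both notions. Theorems~\ref{thm:main}, \ref{thm:poly}, and~\ref{thm:four} concern Mayordomo's definition only, and we do not characterize the sets of strongly $f$-normal numbers for arbitrary $f$. The proof of Theorem~\ref{thm:standard} also gives no bound on the complexity of the enumerator. Can a polynomial-time permutation of each level of the binary grid have exactly the absolutely normal numbers as its normal numbers?

\end{document}
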